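# Universal Rates for Regression with One Learner: When Cut-Off and Absolute Loss Are Incompatible

Claude

*Autonomous unpublished manuscript*

## Abstract

Attias et al. (2024) studied universal rates for realizable regression under the cut-off loss and the absolute loss, with a separate learner for each loss and each scale. We show that one learner cannot in general provide these guarantees together. For indicators of half-planes, one learner has zero cut-off loss at scale $1/2$ and another has absolute loss $O(1/n)$. Yet no learner whose cut-off loss is $o(1/n)$ on every realizable distribution is even consistent for the absolute loss. For every non-increasing rate $R$ with $nR(n)$ non-decreasing, there is a class where the same requirement changes the absolute rate from $1/n$ to exactly $R$.

We then characterize the conflict for all measurable $[0,1]$-valued classes on Polish domains. If an exponential cut-off rate and such a rate $R$ are attainable separately, they are attainable together if and only if the class has no infinite *weighted star tree*. Compatibility with consistency is characterized by a second tree, whose nodes are uncountable sets. Finally, a single inequality between three critical scales decides whether one learner can serve all non-critical cut-off scales.

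**Keywords:** Regression, Universal Rates, Simultaneous Optimality, Star Trees

## 1. Introduction

A regression model is often judged in more than one way. One user needs its errors to stay below a tolerance $\gamma$, while another needs them to be small on average. It is natural to hope that a good learner serves both, especially when the labels are noiseless.

Attias et al. (2024) analyzed the two objectives in the universal framework of Bousquet et al. (2021), where the distribution stays fixed as the sample grows. For the cut-off loss they identified exponential, nearly linear and arbitrarily slow rates. For the absolute loss they exhibited infinitely many rates. Each of their learners is designed for one loss and, in the cut-off case, for one value of $\gamma$.

We ask whether this dependence can be removed. In general it cannot, and insisting on a fast cut-off rate may cost learnability itself. We determine exactly when there is such a cost.

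### 1.1. The Simultaneous Learning Task

Let $\mathcal X$ be a Polish space and let $\mathcal Y\subseteq[0,1]$ be Borel. Our examples use rational labels, as in Attias et al. (2024). Throughout, $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is *measurable*: $\mathcal H=\{h(\theta,\cdot):\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $h$.

A *sample* is a finite sequence of labeled examples. It is *consistent* if some $h\in\mathcal H$ fits it exactly, and $S+T$ denotes concatenation. A distribution $\mathcal D$ is *realizable* if $\inf_{h\in\mathcal H}\Pr_{\mathcal D}[h(x)\ne y]=0$. Samples from such a distribution are almost surely consistent.

A learner $\hat h_n$ is a universally measurable rule that maps $n$ examples and a test point to a prediction in $[0,1]$. Our lower bounds also allow it to randomize.

A *gauge* is a non-decreasing, left-continuous function $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$. For a training sample $S_n\sim\mathcal D^n$ and an independent test example $(X,Y)\sim\mathcal D$, put
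$$L^\varphi_{\mathcal D}(\hat h_n)=\mathbf E\,\varphi\big(|\hat h_n(X)-Y|\big).$$
The gauge equal to $t$ on $[0,1]$ gives the absolute loss $L_{\mathcal D}$. The gauge $\mathbf 1\{t>\gamma\}$ gives the cut-off loss $L^\gamma_{\mathcal D}$.

A rate $R:\mathbb N\to(0,1]$ is *regular* if it is non-increasing, tends to zero, and $nR(n)$ is non-decreasing. This is the condition in Theorem 13 of Attias et al. (2024). For regular rates, a bound $CR(cn)$ is the same as a bound $O(R(n))$.

**Definition 1 (Guarantees).** With all constants allowed to depend on $\mathcal D$, a learner

- is *$\gamma$-exponential* if $L^\gamma_{\mathcal D}(\hat h_n)\le Ce^{-cn}$ for every realizable $\mathcal D$;
- is *$\gamma$-safe* if $L^\gamma_{\mathcal D}(\hat h_n)=o(1/n)$ for every realizable $\mathcal D$;
- has *$\varphi$-rate $R$* if $L^\varphi_{\mathcal D}(\hat h_n)=O(R(n))$ for every realizable $\mathcal D$;
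- is *$\varphi$-consistent* if $L^\varphi_{\mathcal D}(\hat h_n)\to0$ for every realizable $\mathcal D$;
- is *arbitrarily slow* for $\varphi$ if it has no regular $\varphi$-rate.

The last item agrees with the usual meaning, since every rate $R\to0$ is dominated by the regular rate $\sup_m R(m)\min\{1,m/n\}$.

### 1.2. Main Results

The conflict already appears, in its strongest form, for a familiar class.

**Theorem 1 (Incompatibility).** *Let $\gamma\in(0,1)$, let $a\le1$ be a rational number in $(\gamma,2\gamma]$, and let $\mathcal H=\{a\mathbf 1_U:U\text{ an open half-plane}\}$. The constant $a/2$ has zero $\gamma$-cut-off loss, and some learner has absolute loss at most $3/(n+1)$ on all realizable distributions. However:*

- *On the domain $\mathbb R^2$, every learner that is consistent for the absolute loss has $\limsup_n nL^\gamma_{\mathcal D}(\hat h_n)\ge1/8$ for some realizable $\mathcal D$.*
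- *On the discrete domain $\mathbb Q^2$, some $\gamma$-exponential learner is consistent for the absolute loss, but every $\gamma$-safe learner is arbitrarily slow for it.*

Every intermediate cost occurs too. In the next result the bounds match up to constants, and the lower bound holds at all sufficiently large sample sizes.

**Theorem 2 (Every Regular Cost Occurs).** *Let $\gamma\in(0,1/2]$ and let $R$ be regular. There is a countable class with rational labels such that:*

- *A constant has zero $\gamma$-cut-off loss, and some learner has absolute loss at most $1/(n+1)$ on all realizable distributions.*
- *Some $\gamma$-exponential learner has absolute rate $R$.*
- *Every $\gamma$-safe learner has $\liminf_n L_{\mathcal D}(\hat h_n)/R(n)>0$ for some realizable $\mathcal D$.*

**Combinatorial Characterizations.** The next two theorems apply to any gauge, so the second loss may be the absolute loss, an $\ell_p$ loss, or another cut-off loss. The trees are defined after the statements.

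**Theorem 3 (Compatible Rates).** *Fix $\gamma>0$, a gauge $\varphi$ and a regular rate $R$. Suppose that $\mathcal H$ has a $\gamma$-safe learner and also a learner with $\varphi$-rate $R$. The following are equivalent.*

1. *Some $\gamma$-exponential learner has $\varphi$-rate $R$.*
2. *Some $\gamma$-safe learner has $\varphi$-rate $R$.*
3. *$\mathcal H$ has no infinite $(\gamma,\varphi,R)$-star tree.*

**Theorem 4 (Compatibility with Consistency).** *Fix $\gamma>0$ and a gauge $\varphi$. Suppose that $\mathcal H$ has a $\gamma$-safe learner and also a $\varphi$-consistent learner. The following are equivalent.*

1. *Some $\gamma$-exponential learner is $\varphi$-consistent.*
2. *Some $\gamma$-safe learner is $\varphi$-consistent.*
3. *$\mathcal H$ has no infinite perfect $(\gamma,\varphi)$-star tree.*

For the absolute and cut-off losses a consistent learner always exists: take a Borel embedding of $\mathcal X$ into $[0,1]$ and use a universally consistent regression estimate (Stone, 1977).

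In all our trees, each edge carries a sample, and the concatenation along every finite path from the root must be consistent. For example, in a *Littlestone tree* each node has two outgoing edges, carrying $(x,y)$ and $(x,y')$. The *gap* of the node is $|y-y'|$.

**Definition 2 (Star Tree).** A *star* of size $k\ge1$ consists of a sample $T=((x_i,y_i))_{i\le k}$ with distinct $x_i$, and alternative labels $y'_1,\dots,y'_k$. Its *branches* are the center $T$ and the $k$ samples $T^i$ obtained by replacing $y_i$ with $y'_i$. Its *weight* is
$$\sum_{i\le k}\varphi\big(|y'_i-y_i|-\gamma\big),$$
where every summand is required to be positive. In an *infinite $(\gamma,\varphi,R)$-star tree*, each node at depth $t=1,2,\dots$ carries a star of some size $k$ and weight at least $t\,kR(k)$. Its outgoing edges carry the $k+1$ branches.

**Definition 3 (Perfect Star Tree).** In an *infinite perfect $(\gamma,\varphi)$-star tree*, each node carries an uncountable Borel set $B\subseteq\mathcal X$, a number $\varepsilon>0$, and some $h\in\mathcal H$ that fits the path to the node. For every finite tuple of distinct points $x_0,\dots,x_N\in B$, the node has an outgoing edge carrying
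$$\big((x_0,y'),(x_1,h(x_1)),\dots,(x_N,h(x_N))\big),\qquad\text{where }\varphi\big(|y'-h(x_0)|-\gamma\big)\ge\varepsilon .$$
The label $y'$ may depend on the tuple.

**All Scales at Once.** An *$s$-star tree* is an infinite tree of stars in which every star at depth $t$ has size at least $t$ and all gaps $|y_i'-y_i|$ exceed $s$. For $\varphi(t)=\mathbf 1\{t>\beta\}$, Definition 2 asks for gaps above $\beta+\gamma$ and for $R(k)\le1/t$. By skipping levels, such a tree exists if and only if a $(\beta+\gamma)$-star tree does, whatever $R$ is.

Fix a regular rate $R$. The main case is $R(n)\asymp\log^2n/n$, the nearly linear rate of Attias et al. (2024). With $\sup\emptyset=0$, define
$$\begin{aligned}
\lambda&=\inf\{\gamma>0:\mathcal H\text{ has a }\gamma\text{-safe learner}\},\\
\omega&=\inf\{\beta>0:\text{some learner has }\beta\text{-cut-off rate }R\},\\
\sigma&=\sup\{s>0:\mathcal H\text{ has an }s\text{-star tree}\}.
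\end{aligned}$$

**Theorem 5 (Scale-Free Learning).** *A single learner is $\gamma$-exponential for every $\gamma>\lambda$ and has $\beta$-cut-off rate $R$ for every $\beta>\omega$ if and only if*
$$\sigma\le\omega+\lambda .$$
*Moreover, if $\beta,\gamma>0$ and $\beta+\gamma<\sigma$, every $\gamma$-safe learner is arbitrarily slow for the $\beta$-cut-off loss.*

**Remark 6 (A Sharp Factor of Two).** If $\mathcal H$ has a $(\gamma/2)$-safe learner, then any learner can be made $\gamma$-exponential at an exponentially small cost in $\varphi$-loss (Section 2.2). Theorem 1 with $a=1$ shows that the factor two cannot be reduced.

**Remark 7 (Non-Trivial Classes).** The classes in Theorems 1 and 2 are trivial for the cut-off loss in the terminology of Attias et al. (2024). For $\gamma<1/2$, adding one domain point whose label is freely $0$ or $1$ makes them non-trivial, with optimal cut-off rate $e^{-n}$. The lower bounds persist, and memorizing the new point preserves the universal upper rates.

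### 1.3. Challenges Compared to Earlier Work

**Safety Is Asymptotic.** With labels $\{0,1\}$ and $\gamma=1/2$, predicting $1/2$ acts as abstention. A learner that *never* incurs cut-off loss must abstain whenever both labels are possible, so it is inconsistent even for intervals on the line. A safe learner has more freedom, because its guarantee may begin at a distribution-dependent time. For intervals, one positive example rules out all stars of size above four. Theorem 3 therefore gives an exponential cut-off rate together with absolute rate $1/n$. Large stars alone do not create the conflict. They must reappear after every answer.

**The Separate Rates Do Not Decide the Question.** Thresholds and half-planes, with labels $\{0,1\}$, have the same optimal rates under the absolute loss and under every cut-off loss. Thresholds have no star of size three, so their rates are compatible. The rates of half-planes are not. Moreover, the two parts of Theorem 1 differ only in whether the domain is countable, which is why Theorem 4 uses uncountable nodes.

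### 1.4. Related Work

**Universal Rates.** Our ordinal ranks extend the ordinal Littlestone dimension of Bousquet et al. (2021). Choosing the hard path in response to the learner follows Theorem 20 of Attias et al. (2024). Tsir Cohen et al. (2026) use label sets of bounded diameter to obtain consistency under unbounded metric losses. The closest result in spirit is due to Høgsgaard et al. (2026), who establish a trade-off between universal and uniform guarantees for the squared loss. Here both guarantees are universal and the losses differ. We know of no earlier result on this question.

**Stars and Abstention.** The star number is due to Hanneke and Yang (2015), and unweighted star trees appear in universal active learning (Hanneke et al., 2024). Error-free prediction with abstention was studied by Rivest and Sloan (1988) and El-Yaniv and Wiener (2010). Hanneke (2016) bounds its abstention rate by the star number. Appendix B.2 is a weighted version of that leave-one-out bound, applied within one ordinal rank.

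**Several Losses.** Cai et al. (2007) prove trade-offs between global and pointwise minimax risks in noisy function estimation. Omnipredictors (Gopalan et al., 2022) serve many losses through a separate post-processing step for each one. Our learner must use the same prediction for all losses.

### 1.5. Limitations and Open Problems

Theorem 3 takes the attainability of $R$ for the second loss as a hypothesis, so it does not characterize the unconstrained absolute rates. Theorem 5 makes no claim at the critical scales $\gamma=\lambda$ and $\beta=\omega$. Our general learners are information-theoretic. Versions for noisy or vector-valued labels remain open.

## 2. The Landscape for Two Losses

### 2.1. Infinite Trees and Lower Bounds

At an unseen point of a star, the learner cannot tell the center from the branch that changes that point. It must either risk a cut-off error on the branch or move away from the center's label. Repeating this choice down a tree gives the following result, proved in Appendix A. Part (i) is essentially Theorem 16 of Attias et al. (2024).

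**Proposition 8.**

- *(i) If $\mathcal H$ has an infinite Littlestone tree with all gaps above $2\gamma$, no learner is $\gamma$-safe.*
- *(ii) If $\mathcal H$ has an infinite $(\gamma,\varphi,R)$-star tree, no $\gamma$-safe learner has $\varphi$-rate $R$.*
- *(iii) If $\mathcal H$ has an infinite perfect $(\gamma,\varphi)$-star tree, every $\varphi$-consistent learner has $\limsup_n nL^\gamma_{\mathcal D}(\hat h_n)\ge1/8$ for some realizable $\mathcal D$.*

### 2.2. Label Sets and Upper Bounds

A *set rule* assigns a set $P(S,x)\subseteq\mathcal Y$ to each sample $S$ and point $x$. It is *reliable* if $\Pr[Y\notin P(S_n,X)]\le Ce^{-cn}$ for every realizable distribution, with distribution-dependent constants. Its *spread* is
$$\Delta_n(P)=\sup_{y\in P(S_n,X)}\varphi\big(|y-Y|-\gamma\big).$$
The next result is proved in Appendix B.

**Proposition 9.** *If the tree in part (i), (ii) or (iii) of Proposition 8 does not exist, there is a reliable set rule $P$ such that, respectively:*

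- *(i) $\operatorname{diam}P(S,x)\le2\gamma$ for all $S$ and $x$;*
- *(ii) $\mathbf E\Delta_n(P)=O(R(n))$ for every realizable distribution;*
- *(iii) $\mathbf E\Delta_n(P)\to0$ for every realizable distribution.*

*The infimum and supremum of any finite intersection of these rules are universally measurable.*

We turn label sets into predictions by projection.

**Lemma 10.** *Suppose $J=[0,1]\cap\bigcap_i[y_i-r_i,y_i+r_i]$ is non-empty, where the index set is arbitrary. Let $z$ be the point of $J$ nearest to $f\in[0,1]$. Then for every $y$,*
$$|z-y|\le\max\Big\{|f-y|,\ \sup_i\big(|y_i-y|-r_i\big)\Big\}.$$

**Proof.** If $z>f$, then $z=\sup_i(y_i-r_i)$. Either $z\le y$, and so $|z-y|\le|f-y|$, or $|z-y|=\sup_i(y_i-y-r_i)$. The case $z<f$ is symmetric and the case $z=f$ is trivial. ∎

**Proof of Theorems 3 and 4.** Statement 1 implies statement 2, which implies statement 3 by Proposition 8.

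Assume statement 3, and let $f_n$ be the given learner for the $\varphi$-loss. Since a $\gamma$-safe learner exists, Propositions 8(i) and 9(i) give a reliable rule $P_1$ of diameter at most $2\gamma$. Let $P_2$ be the rule from Proposition 9(ii) or 9(iii), as appropriate, and put $P=P_1\cap P_2$. The set
$$J=\{z\in[0,1]:|z-y|\le\gamma\text{ for all }y\in P(S_n,x)\}$$
is a non-empty closed interval. Let $\hat h_n(x)$ be its point nearest to $f_n(x)$.

There is no cut-off loss when $Y\in P(S_n,X)$, so $\hat h_n$ is $\gamma$-exponential. Lemma 10 and the left-continuity of $\varphi$ give
$$L^\varphi_{\mathcal D}(\hat h_n)\le L^\varphi_{\mathcal D}(f_n)+\mathbf E\Delta_n(P_2).$$
This proves statement 1. ∎

For Remark 6, use the same projection with the rule from Proposition 9(i) at scale $\gamma/2$. Its diameter is at most $\gamma$, so its spread is zero whenever it contains $Y$.

## 3. The Landscape for All Cut-Off Scales

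We intersect intervals across scales, in the spirit of Lepski (1990). A small amount of slack makes the intersection non-empty even when some label sets miss the true label.

**Lemma 11.** *Let $r\ge0$ and let $[0,1]\supseteq Q_1\supseteq Q_2\supseteq\cdots$ satisfy $\operatorname{diam}Q_j\le2r+2/j$. Then*
$$J(Q,r)=\{z\in[0,1]:|z-y|\le r+2/j\text{ for all }j\text{ and all }y\in Q_j\}$$
*is a non-empty closed interval.*

**Proof.** If $i\le j$, $y\in Q_i$ and $y'\in Q_j$, then $|y-y'|\le2r+2/i$. Thus the defining compact intervals, including $[0,1]$, intersect pairwise. On the line this gives a common point. ∎

**Proof of Theorem 5.** If $\beta+\gamma<\sigma$, there is a $(\beta+\gamma)$-star tree. Proposition 8(ii) then applies to the $\beta$-cut-off loss with every regular rate. This proves the last assertion, and also the necessity of $\sigma\le\omega+\lambda$.

Now assume $\sigma\le\omega+\lambda$. Put $\gamma_j=\lambda+1/j$ and $\beta_j=\omega+1/j$. There is a $\gamma_j$-safe learner and no $(\beta_j+\gamma_j)$-star tree. Intersecting the rules from Proposition 9(i) and (ii) gives a reliable rule $P_j$ of diameter at most $2\gamma_j$ such that
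$$\Pr\big[\exists y\in P_j(S_n,X):|y-Y|>\omega+\lambda+2/j\big]=O(R(n)).\tag{1}$$
Let $f_j$ be the prediction of a learner with $\beta_j$-cut-off rate $R$, and set
$$Q_j=\bigcap_{i\le j}P_i,\qquad Q'_j=[0,1]\cap\bigcap_{i\le j}[f_i-\beta_i,f_i+\beta_i].$$
Let $f=\min J(Q',\omega)$, and predict the point $z$ of $J(Q,\lambda)$ nearest to $f$. The endpoints of both intervals are countable suprema and infima of universally measurable functions, so this defines a learner.

Fix $j$. Except with exponentially small probability we have $Y\in Q_j$, and hence $|z-Y|\le\lambda+2/j$.

Except with probability $O(R(n))$, we have $Y\in Q'_j$ and none of the events in (1) with index at most $j$ occurs. In that case $|f-Y|\le\omega+2/j$. Furthermore, for $y\in Q_i$,
$$|y-Y|-(\lambda+2/i)\le\begin{cases}\omega,&i\le j,\\ \omega+2/j,&i>j,\end{cases}$$
where the second line uses $Q_i\subseteq Q_j$. Lemma 10 gives $|z-Y|\le\omega+2/j$. Since $j$ was arbitrary, both families of guarantees follow. ∎

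## Appendix A. Lower Bounds from Infinite Trees

Fix a learner. We write $d_{\rm TV}$ for total variation distance, and use $(1-\frac1{2n})^n\ge\frac12$ repeatedly. The following gliding-hump argument turns failures at separate sample sizes into a failure on one distribution.

**Lemma 12.** *Let $c>0$ and let $\mathcal F$ be a non-empty family of realizable distributions. Suppose that for every $\mu\in\mathcal F$, every $M$ and all sufficiently small $p>0$, there are $n\ge M$ and $\mu'\in\mathcal F$ with $d_{\rm TV}(\mu,\mu')\le p$ such that*
$$\text{(a) } nL^\gamma_{\mu'}(\hat h_n)\ge c\qquad\text{or}\qquad\text{(b) } L^\varphi_{\mu'}(\hat h_n)\ge MR(n).$$
*Then some realizable $\mathcal D$ has $\limsup_n nL^\gamma_{\mathcal D}(\hat h_n)\ge c$ or $\limsup_nL^\varphi_{\mathcal D}(\hat h_n)/R(n)=\infty$. If (a) can always be arranged, the first conclusion holds.*

**Proof.** Start with $\mu_0\in\mathcal F$ and $n_0=p_0=1$. Obtain $(\mu_j,n_j)$ from $\mu_{j-1}$ using $M=n_{j-1}+1$ and some $p_j\le\min\{p_{j-1}/2,n_{j-1}^{-3}\}$. Then $\mu_j$ converges in total variation to a distribution $\mathcal D$ with $d_{\rm TV}(\mathcal D,\mu_j)\le2n_j^{-3}$. This distance also bounds $\inf_h\Pr_{\mathcal D}[h(x)\ne y]$, so $\mathcal D$ is realizable.

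At sample size $n_j$, the losses under $\mathcal D$ and $\mu_j$ differ by at most $2(n_j+1)n_j^{-3}$. This is $o(1/n_j)$, and hence also $o(R(n_j))$. One of (a) and (b) holds for infinitely many $j$, which gives the corresponding conclusion. ∎

For the rest of this appendix, $\mathcal F$ consists of the distributions supported on the examples of a finite path of the given tree. Fix $\mu\in\mathcal F$, such a path for $\mu$, an integer $M$, and $p\le1/M$. We verify the hypothesis of Lemma 12 with $c=1/8$.

### A.1. Littlestone Trees and Star Trees (Lower Bound)

**Proof of Proposition 8(i).** Let the node at the end of the path have point $x$ and labels $y,y'$. Put $n=\lceil1/p\rceil$, and mix into $\mu$ an atom of mass $1/(2n)$ at either $(x,y)$ or $(x,y')$. With probability at least $1/2$ the new atom is not sampled, and then the training sample has the same law in both cases. No prediction is within $\gamma$ of both labels. Hence one of the two mixtures has cut-off loss at least $\frac1{2n}\cdot\frac12\cdot\frac12$, which is (a). ∎

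**Proof of Proposition 8(ii).** Extend the path to a node of depth $t\ge16M/p$. Let its star have size $k$, and put $n=\lceil k/p\rceil$. Thus $n\ge\max\{M,k\}$ and $k/n\ge p/2$. Define
$$\mu^0=\Big(1-\frac k{2n}\Big)\mu+\frac1{2n}\sum_{i\le k}\delta_{(x_i,y_i)},$$
and define $\mu^i$ by changing the label of the $i$-th new atom to $y_i'$. All these distributions belong to $\mathcal F$ and are within $p$ of $\mu$.

Given that the $i$-th atom is not sampled, the training sample has the same law under $\mu^0$ and $\mu^i$. Let $q_i$ be the conditional probability that $|\hat h_n(x_i)-y_i'|>\gamma$. If some $q_i\ge1/2$, then $\mu^i$ satisfies (a).

Otherwise, for every $i$, we have $|\hat h_n(x_i)-y_i|\ge|y_i'-y_i|-\gamma$ with conditional probability at least $1/2$. Therefore
$$L^\varphi_{\mu^0}(\hat h_n)\ge\frac1{8n}\sum_{i\le k}\varphi\big(|y_i'-y_i|-\gamma\big)\ge\frac{tkR(k)}{8n}\ge\frac{tp}{16}R(n)\ge MR(n),$$
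which is (b). ∎

### A.2. Perfect Star Trees (Lower Bound)

**Proof of Proposition 8(iii).** Let the node at the end of the path carry $(B,\varepsilon,h)$. Since $B$ is uncountable and Borel, it carries an atomless probability measure $\nu$. Let $\nu_h$ be the law of $(x,h(x))$ for $x\sim\nu$. The distribution $\mathcal D_0=(1-\frac p2)\mu+\frac p2\nu_h$ is realized by $h$. By consistency and Markov's inequality, there is $n\ge1/p$ such that
$$\Pr_{S_n\sim\mathcal D_0^n,\ x_0\sim\nu}\big[\varphi(|\hat h_n(x_0)-h(x_0)|)\ge\varepsilon\big]\le\tfrac14.\tag{2}$$

Draw $N=4n^2$ further independent points $x_1,\dots,x_N$ from $\nu$, and put
$$\widehat{\mathcal D}=\Big(1-\frac p2\Big)\mu+\frac p{2N}\sum_{i=1}^N\delta_{(x_i,h(x_i))}.$$
Averaged over these points, $n$ draws from $\widehat{\mathcal D}$ can be coupled with $n$ draws from $\mathcal D_0$ so that they agree unless an index $i$ is drawn twice. This has probability at most $n^2/(2N)=1/8$. Hence we can fix distinct $x_0,\dots,x_N\in B$ for which the event in (2) has probability at most $1/2$ under $S_n\sim\widehat{\mathcal D}^n$.

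Let $y'$ be the label that the tree assigns to this tuple, and put
$$\mu'=\Big(1-\frac1{2n}\Big)\widehat{\mathcal D}+\frac1{2n}\delta_{(x_0,y')}.$$
Then $\mu'\in\mathcal F$ and $d_{\rm TV}(\mu,\mu')\le p$. With probability at least $1/4$, all training examples come from the component $\widehat{\mathcal D}$ and
$$\varphi\big(|\hat h_n(x_0)-h(x_0)|\big)<\varepsilon\le\varphi\big(|y'-h(x_0)|-\gamma\big).$$
Monotonicity of $\varphi$ and the triangle inequality then give $|\hat h_n(x_0)-y'|>\gamma$. Thus (a) holds. ∎

## Appendix B. Label Sets from Ordinal Ranks

This appendix proves Proposition 9.

### B.1. Ranks and Reliability

A family $K$ of samples is *hereditary* if, along with any sample $S$, it contains every sample whose examples all occur in $S$. We define three operators, each of which retains some of the members of $K$.

- $\Gamma_1(K)$ retains $S$ if $S+(x,y)\in K$ and $S+(x,y')\in K$ for some $x,y,y'$ with $|y-y'|>2\gamma$.
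- $\Gamma_2(K)$ retains $S$ if, for every $t\in\mathbb N$, there is a star of some size $k$ and weight at least $tkR(k)$ such that $S+T'\in K$ for all its branches $T'$.
- $\Gamma_3(K)$ retains $S$ if there are $h\in\mathcal H$ fitting $S$, a probability measure $\nu$ on $\mathcal X$ and $\varepsilon>0$ with the following property. For every $N$ and $\nu^{N+1}$-almost every $(x_0,\dots,x_N)$, some $y'\in\mathcal Y$ satisfies
$$\varphi\big(|y'-h(x_0)|-\gamma\big)\ge\varepsilon,\qquad S+(x_0,y')+\big((x_i,h(x_i))\big)_{i=1}^N\in K.\tag{3}$$

Each operator is monotone and preserves heredity. For any one of them, let $K_0$ be the family of consistent samples, put $K_{\alpha+1}=\Gamma(K_\alpha)$, and take intersections at limit ordinals. Appendix D shows that $K_\alpha$ is analytic for countable $\alpha$, and that $K_{\omega_1}$ is a fixed point.

**Lemma 13.** *If the corresponding tree in Proposition 8 does not exist, then $K_\alpha=\emptyset$ for some countable $\alpha$.*

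**Proof.** Otherwise heredity puts the empty sample in the fixed point $K_{\omega_1}$. For $\Gamma_1$ and $\Gamma_2$, choosing witnesses recursively builds an infinite tree whose finite paths all lie in $K_{\omega_1}$.

For $\Gamma_3$, a witnessing measure $\nu$ has no atoms, since (3) is impossible when $x_0=x_1$. We use the theorem of Mycielski (1967): given an atomless Borel probability measure on a Polish space and countably many finitary relations of full product measure, there is an uncountable Borel set whose tuples of distinct points satisfy all the relations. Applied to (3), it supplies the set $B$ in Definition 3. Recursion again builds an infinite tree. ∎

Assume the conclusion of Lemma 13. Each consistent sample $S$ has a *rank* $\rho(S)$, the unique $\alpha$ with $S\in K_\alpha\setminus K_{\alpha+1}$. Only countably many ranks occur, and adding examples cannot increase the rank. Define
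$$P(S,x)=\{y\in\mathcal Y:S+(x,y)\in K_{\rho(S)}\},$$
with $P(S,x)=\emptyset$ if $S$ is inconsistent.

On each level set of $\rho$, the condition $\sup P(S,x)>r$ is given by a projection of an analytic set. So the supremum is universally measurable. The same argument handles infima and, after partitioning by the tuple of ranks, finite intersections of rules.

Fix a realizable $\mathcal D$. Let $\alpha$ be the least rank that has positive probability at some sample size $m\ge1$. By minimality,
$$S_n\in K_\alpha\quad\text{almost surely, for every }n.\tag{4}$$
Let $G$ be any universally measurable set of length-$m$ samples of rank $\alpha$ with $\mathcal D^m(G)>0$. Split $S_n$ into consecutive blocks of length $m$, and let $E_n$ be the event that one of the first $\lfloor n/(2m)\rfloor$ blocks lies in $G$. This event depends only on the first $\lfloor n/2\rfloor$ examples, and
$$\Pr[E_n^c]=(1-\mathcal D^m(G))^{\lfloor n/(2m)\rfloor}.\tag{5}$$

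On $E_n$ we have $\rho(S_n)=\alpha$ almost surely. Applying (4) to $S_n+(X,Y)$ then gives $Y\in P(S_n,X)$. Thus $P$ is reliable for all three operators.

For $\Gamma_1$, two labels of $P(S,x)$ at distance above $2\gamma$ would put $S$ in $K_{\rho(S)+1}$. This proves part (i).

### B.2. Regular Rates (Upper Bound)

**Proof of Proposition 9(ii).** Every sample of rank $\alpha$ fails the condition defining $\Gamma_2(K_\alpha)$ for some $t\in\mathbb N$. Choose $G$ so that the same $t$ works for all its members.

Let $n\ge2$. Write the training examples and the test example as $(x_i,y_i)_{i\le n+1}$, and let $S^{-i}$ be this sample with example $i$ removed. For $i\in I=\{\lfloor n/2\rfloor+1,\dots,n+1\}$, define
$$d_i=\sup\big\{\varphi(|y'-y_i|-\gamma):S^{-i}+(x_i,y')\in K_\alpha\big\}.$$
Work on the event that $E_n$ holds and the full sample lies in $K_\alpha$. For every $i\in I$ with $d_i>0$, choose an admissible $y_i'$ of value at least $d_i/2$. Such a point $x_i$ occurs only once in the full sample, because otherwise consistency would force $y'_i=y_i$.

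If there are any such indices, they form a star of size $k\le|I|\le n$. By heredity, adding any branch of this star to the block that lies in $G$ gives a member of $K_\alpha$. The weight of the star is therefore below $tkR(k)\le tnR(n)$. Hence
$$\sum_{i\in I}d_i\le2tnR(n).$$
The examples indexed by $I$ are exchangeable and independent of $E_n$, and $|I|\ge n/2$. It follows that $\mathbf E[d_{n+1}\mathbf 1_{E_n}]\le4tR(n)$.

On $E_n$ we have $\Delta_n(P)=d_{n+1}$ almost surely. The claim follows from (5) and $R(n)\ge R(1)/n$. ∎

### B.3. Consistency (Upper Bound)

**Proof of Proposition 9(iii).** Let the samples $S_n$ be prefixes of one infinite i.i.d. sequence, independent of $(X,Y)$. Put
$$d_n=\sup\big\{\varphi(|y'-Y|-\gamma):S_n+(X,y')\in K_\alpha\big\}.$$
This sequence is non-increasing, and $\mathbf E\Delta_n(P)\le\mathbf Ed_n+\Pr[E_n^c]$. It suffices to prove that $d_n\to0$ almost surely.

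Suppose not. Then for some $\varepsilon>0$ the event
$$F=\big\{\forall n\ \exists y':\ \varphi(|y'-Y|-\gamma)\ge\varepsilon,\ S_n+(X,y')\in K_\alpha\big\}$$
has positive probability. For fixed $(X,Y)$, heredity makes $F$ invariant under finite permutations of the training sequence. By the Hewitt–Savage zero–one law, its conditional probability is $0$ or $1$. So there is a Borel set $A$ of examples, with $\mathcal D(A)>0$, on which this conditional probability equals $1$.

By realizability, choose $h\in\mathcal H$ with error probability smaller than both $\mathcal D(A)$ and $\mathcal D^m(G)/m$. Then $A'=A\cap\{(x,y):h(x)=y\}$ has positive measure, and so does the set of samples in $G$ that $h$ fits. By Fubini's theorem, one such sample $S$ has the following property: given $S_m=S$ and $(X,Y)\in A'$, the event $F$ holds almost surely.

Let $\nu$ be the $\mathcal X$-marginal of $\mathcal D(\cdot\mid A')$. For $x\sim\nu$, the law of $(x,h(x))$ is $\mathcal D(\cdot\mid A')$, which is absolutely continuous with respect to $\mathcal D$. Taking $n=m+N$ in $F$ shows that (3) holds with $K=K_\alpha$, for every $N$ and almost every tuple. Thus $S\in\Gamma_3(K_\alpha)$, which contradicts $\rho(S)=\alpha$. ∎

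## Appendix C. The Separating Classes

### C.1. Half-Planes

**Proof of Theorem 1.** The constant $a/2$ is within $\gamma$ of both labels. Half-planes have VC dimension three, so the one-inclusion predictor errs with probability at most $3/(n+1)$ (Haussler et al., 1994).

For $x=(x^{(1)},x^{(2)})$, put $g_{u,v}(x)=a\mathbf 1\{x^{(2)}<ux^{(1)}+v\}$. Call a sample *open* if the set of parameters $(u,v)$ that fit it has non-empty interior. The empty sample is open.

Given an open sample $S$, choose a rational pair $(u,v)$ in that interior, and consider the arc
$$x(s)=(s,\ us+v+s^2),\qquad0<s<\delta .$$
It lies strictly above the boundary line of $g_{u,v}$. Adding finitely many of its points to $S$, all with label $0$, therefore leaves the sample open.

Now take distinct $s_0,\dots,s_N\in(0,\delta)$. The parameters $(u+2s_0,\ v-s_0^2+\eta)$ give $x(s)$ the label $a$ exactly when $(s-s_0)^2<\eta$. Choose $0<\eta<\delta^2$ with $\eta<(s_i-s_0)^2$ for all $i\ge1$. If $\delta$ is small enough, depending only on $S,u,v$, these parameters are still interior for $S$. They label $x(s_0)$ by $a$ and the other $x(s_i)$ by $0$, all with strict inequalities. So this extension of $S$ is open too.

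On $\mathbb R^2$, recursion gives an infinite perfect star tree for the absolute loss, with $B$ the arc, $h=g_{u,v}$ and $\varepsilon=a-\gamma$. Proposition 8(iii) proves the first item.

On $\mathbb Q^2$, use $k$ rational values of $s$. They form a star of weight $k(a-\gamma)$, which is at least $tkR(k)$ for large $k$. Thus there is an infinite star tree for every regular $R$, and Proposition 8(ii) shows that safe learners are arbitrarily slow. A countable domain has no perfect star tree, so Theorem 4 supplies a consistent $\gamma$-exponential learner. ∎

### C.2. A Class for Every Regular Rate

**Proof of Theorem 2.** Choose a rational $b\in[\gamma/2,\gamma]$ and distinct rationals $a_0,a_1,\dots$ with
$$\tfrac\gamma4R(2^j)\le a_j-\gamma\le\tfrac\gamma2R(2^j).$$
The labels will be $0$, $b$ and the $a_j$. The only pairs at distance above $\gamma$ are the pairs $\{0,a_j\}$. In particular, the constant $b$ has zero cut-off loss.

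A *word* is a finite sequence of half-open dyadic subintervals of $[0,1)$. The domain consists of one copy of $[0,1)$ for each word. For a word $w$, define $h_w$ on copy $u$ as follows.

- If $u$ is not a prefix of $w$, then $h_w=b$.
- If $u=w$, then $h_w=0$.
- If $uI$ is a prefix of $w$ and $|I|=2^{-j}$, then $h_w=a_j\mathbf 1_I$.

Let $\mathcal H$ consist of all $h_w$.

*The unconstrained rate.* Give each example in copy $u$ an *address*. It is the empty word if the label is $b$, and $u$ if the label is $0$. If the label is $a_j$, it is $uI$, where $I$ is the dyadic interval of length $2^{-j}$ that contains the point.

All examples labeled by $h_w$ have addresses that are prefixes of $w$. Moreover, if $v$ is a prefix of $w$, then $h_v$ fits every such example whose address is a prefix of $v$. Predict with $h_v$, where $v$ is the longest training address. An error requires the test example to have the strictly longest address among $n+1$ exchangeable examples. This has probability at most $1/(n+1)$.

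*The constrained upper bound.* Consider any star whose branches are all consistent. We show that its weight for the absolute loss is at most $\gamma kR(k)$. This is clear for $k=1$, so let $k\ge2$.

No center label equals $b$, so the copies containing the star's points are indexed by prefixes of one word. A label other than $b$ in copy $u$ determines the hypothesis on every copy indexed by a proper prefix of $u$. Hence all the points lie in one copy. A label $a_j$ determines the hypothesis on its entire copy, so all center labels are $0$.

Branch $i$ therefore has a label $a_{j_i}$ and specifies a dyadic interval of length $2^{-j_i}$ that contains the $i$-th point and no other. These intervals cannot be nested, so they are disjoint and $\sum_i2^{-j_i}\le1$. Regularity gives $R(m)\le R(k)(1+k/m)$ for all $m$. The weight is thus at most
$$\frac\gamma2\sum_iR(2^{j_i})\le\frac\gamma2R(k)\sum_i\big(1+k2^{-j_i}\big)\le\gamma kR(k).$$
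No such star can be the root of a tree in Definition 2. Theorem 3 gives a $\gamma$-exponential learner with absolute rate $R$.

*The constrained lower bound.* Suppose a learner has $\liminf_nL_{\mathcal D}(\hat h_n)/R(n)=0$ for every realizable $\mathcal D$. We show that it is not $\gamma$-safe.

Let $\mathcal F$ consist of the distributions that, for some word $w$, are labeled by $h_w$ and concentrated on copies indexed by proper prefixes of $w$. Fix $\mu\in\mathcal F$ with its word $w$, and fix $p\le1/4$. Let $\mathcal D_0=(1-p)\mu+pU$, where $U$ is uniform on copy $w$ with label $0$. This distribution is realized by $h_w$, so there are arbitrarily large $n\ge1/p$ with
$$L_{\mathcal D_0}(\hat h_n)<p\gamma R(n)/16.\tag{6}$$

For such an $n$, choose $j$ with $2pn\le2^j<4pn\le n$. Each dyadic interval $I$ of length $2^{-j}$ in copy $w$ has mass between $1/(4n)$ and $1/(2n)$. Let $\mathcal D_I$ be obtained from $\mathcal D_0$ by relabeling $I$ with $a_j$. It belongs to $\mathcal F$, with word $wI$, and is within $p$ of $\mu$.

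Condition on the test point lying in $I$ and the training sample missing $I$. The prediction then has the same law under $\mathcal D_0$ and $\mathcal D_I$. Let $q_I$ be its probability of being more than $\gamma$ away from $a_j$. If every $q_I$ were below $1/2$, summing over $I$ would give
$$L_{\mathcal D_0}(\hat h_n)\ge\frac p4(a_j-\gamma)\ge\frac{p\gamma}{16}R(n),$$
contrary to (6). So some $q_I\ge1/2$, and $nL^\gamma_{\mathcal D_I}(\hat h_n)\ge1/16$. By Lemma 12 the learner is not $\gamma$-safe. ∎

## Appendix D. Measurability

We use the classical closure theorem for analytic derivations (see Dellacherie, 1977; Cenzer and Mauldin, 1980), and recall its standard proof.

**Lemma 14.** *Let $E$ be a standard Borel space and let $\Gamma$ be a monotone operator on its subsets with $\Gamma(K)\subseteq K$. Suppose that $\{(w,S):S\in\Gamma(A_w)\}$ is analytic whenever $W$ is standard Borel and $A\subseteq W\times E$ is analytic. If $K_0$ is analytic, then every countable iterate $K_\alpha$ is analytic and $\Gamma(K_{\omega_1})=K_{\omega_1}$.*

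**Proof.** The first assertion follows by induction. For the second, put $\Psi(M)=E\setminus\Gamma(K_0\setminus M)$ and $M_\alpha=E\setminus K_\alpha$, so that $\Psi(M_\alpha)=M_{\alpha+1}$.

We use two facts from Moschovakis (1980). By the recursion theorem, there is a coanalytic $U\subseteq\mathbb N^{\mathbb N}\times E$ such that every coanalytic $V\subseteq\mathbb N^{\mathbb N}\times E$ has $V_w=U_w$ for some $w$. By the prewellordering theorem, there is a map $r:U\to\omega_1$, extended by $r=\omega_1$ outside $U$, for which the relation $r(\xi)<r(\xi')$ is coanalytic. Hence there is $w$ such that
$$S\in U_w\iff S\in\Psi\big(\{S':r(w,S')<r(w,S)\}\big).$$

By induction on $r$, each $S\in U_w$ lies in $M_{r(w,S)+1}$. Thus $U_w\subseteq M_{\omega_1}$. For $S\notin U_w$, the set in braces is $U_w$ itself, so $\Psi(U_w)\subseteq U_w$. Since $M_0\subseteq\Psi(U_w)$, induction gives $M_\alpha\subseteq U_w$ for all $\alpha$. Therefore $M_{\omega_1+1}=M_{\omega_1}$. ∎

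We apply the lemma with $E$ the space of samples. The family of consistent samples is a projection of a Borel set along $\Theta$, so it is analytic. The operators $\Gamma_1$ and $\Gamma_2$ are built from membership in $K$ and Borel conditions by countable unions, countable intersections and projections. All these operations preserve analyticity.

The operator $\Gamma_3$ also uses the condition that a section has full measure. For analytic $A$, the set $\{(w,\nu,q):\nu(A_w)>q\}$ is analytic (Kechris, 1995, Theorem 29.26), and the map $\nu\mapsto\nu^{N+1}$ is Borel. So this condition preserves analyticity as well, and Lemma 14 applies to all three operators.
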